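# How Far a Regularizing Functional Can Characterize an Early-Stopped ReLU Network: the Sharp Constant in the 1-D Case with Random First Layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider shallow one-dimensional ReLU networks with a random first layer, whose last layer is trained by gradient flow and stopped early. Heiss, Teichmann and Wutte relate these networks to smoothing splines and propose to characterize trained networks in general by regularizing functionals. We determine how accurate such a characterization can be. After a small change of their calibration, their functional reproduces the fitted values on every data set, up to $\delta^*\approx0.1019$ times the norm of the labels. We prove that no functional achieves a smaller constant, even if it is non-convex or discontinuous and its strength is tuned with knowledge of the trained network. Moreover, for large width $n$, any fixed accuracy below $\delta^*$ requires a choice among $\exp(\Theta((nTN)^{1/4}))$ functionals, where $T$ is the training time, $N$ is the sample size and $1\ll nTN\le N^4$. The number of bits in this choice is of the order that suffices to write down the trained function itself.

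## 1. Introduction

Implicit regularization is usually explained by naming a functional that the training algorithm appears to minimize along with the loss. Heiss, Teichmann and Wutte [5] do this for wide randomized shallow neural networks (RSNs) with ReLU activation. Their correspondence with splines is exact for infinite training time and approximate for finite training time. Their stated long-term goal is to find such a *P-functional* for every network and every choice of hyperparameters [5, Remark 1.5 and Section 4.2]. For the stopping time, this raises three questions.

I. **Accuracy:** How close is the early-stopped network to the spline?

II. **Optimality:** Can another functional, or a data-dependent regularization strength, do better?

III. **Complexity:** How much must a functional know about the data in order to do better?

Question I is an elementary computation (Theorem 3.2). Our main results are the answers to II and III (Theorems 3.4 and 3.7).

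### 1.1. The Regression Problem

A data set $D$ is a finite sequence of pairs $(x_i,y_i)\in[-1,1]\times\mathbb R$. As in [5], inputs may be repeated. We write $\mathcal D_N$ for the collection of data sets with at most $N$ points, $\|y\|$ for the Euclidean norm of the labels, and
$$L_D(f)=\sum_i(f(x_i)-y_i)^2,\qquad \|f\|_D^2=\sum_i f(x_i)^2 .$$

We compare functions in $\|\cdot\|_D$, relative to $\|y\|$. A lower bound in this sense implies the same lower bound in the supremum norm, and in the $W^{1,\infty}$-norm of [5], relative to the root mean square of the labels.

### 1.2. An Apparent Paradox of Early Stopping

For fixed inputs, early-stopped gradient flow is *exactly* a penalized least squares estimator, with a quadratic penalty built from these inputs [2, Lemma 4]. One might therefore expect a few summary statistics of the inputs to improve on the spline, and further statistics to close the gap gradually. In the worst case this is false. No bounded number of bits about the data improves the constant $\delta^*$.

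### 1.3. Resolving the Paradox: a Cycle of Data Sets

Compared with the spline, gradient flow fits an oscillation less where inputs are sparse and more where they are dense. Consider four successive changes of the data on a short interval:

1. Raise the amplitude while the inputs are dense.
2. Thin out the inputs.
3. Lower the amplitude to zero.
4. Restore the density.

We normalize the loss by a data-dependent additive constant. For a function closer to gradient flow than the spline is, changes 1 and 3 then decrease the loss on balance. Change 2 does not increase it, and change 4 costs almost nothing. But the smallest loss on a sublevel set of a functional cannot decrease around a closed cycle.

Two difficulties remain. The sublevel set may change with the data, and an optimal function may have spikes that make change 4 expensive. We handle both by running many cycles in parallel and using concentration of measure.

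### 1.4. Related Work

- The closest work is [5]. It proves that ridge regularized RSNs converge to an adapted smoothing spline, and proposes the ridge parameter $1/(2(e-1)T)$ for stopping time $T$. Jin and Montúfar [6] obtain splines when both layers are trained in the kernel regime. They also describe the trajectory approximately by smoothing splines.
- Early stopping and ridge regression have comparable risk [8, 2]. Ali, Kolter and Tibshirani [2] observe that no calibration makes the two spectral filters equal. Exact input-dependent penalties are given in [2, 11] and estimated from trained weights in [10]. These results do not bound what an arbitrary data-independent functional can achieve.
- Vardi and Shamir [12] and Zhang, Xu, Luo and Zhang [13] rule out exact characterizations of the *limit* of gradient flow for certain non-linear parametrizations. Dauber, Feder, Koren and Livni [4] construct convex losses on which gradient descent is not Pareto optimal for a given regularizer, with a gap depending on that regularizer. Our notion of optimality is a variant of theirs. We treat a linear model with squared loss, allow an approximation error, and find its sharp value over all functionals.
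- Testing for an underlying objective along cycles goes back to Rockafellar [9] and Afriat [1]. We also use McDiarmid's inequality [7] and an entropy bound of Birman and Solomyak [3].

Section 2 gives the definitions, Section 3 states the results and Section 4 discusses them. The proofs are in Appendix A.

## 2. Randomized Shallow Neural Networks and P-Functionals

**Definition 2.1 (RSN).** Let $(b_k,v_k)_{k\ge1}$ be i.i.d. copies of a random vector $(b,v)\in\mathbb R^2$. The RSN of width $n$ with weights $w\in\mathbb R^n$ is
$$\mathcal{RN}_w(x)=\sum_{k=1}^n w_k(b_k+v_kx)_+ .$$

**Assumption 1.**

a) The vectors $(b,v)$ and $(-b,-v)$ have the same law, $\mathbb E[b^2+v^2]<\infty$, and $v\neq0$ almost surely.

b) The kink position $\xi=-b/v$ has a density $g_\xi$. The weighting function $g(x)=\frac12g_\xi(x)\mathbb E[v^2\mid\xi=x]$ is bounded on $[-1,1]$ and continuous at $0$, and $g(0)>0$.

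This assumption is in force throughout. It covers independent centered uniform or Gaussian parameters.

**Definition 2.2 (time-$T$ and ridge solutions).** The network $\mathcal{RN}_D^T$ has weights $w^T$, where $\dot w^t=-\nabla_wL_D(\mathcal{RN}_{w^t})$ and $w^0=0$. The network $\mathcal{RN}_D^{*,\tilde\lambda}$ has the weights that minimize $L_D(\mathcal{RN}_w)+\tilde\lambda\|w\|^2$.

We write $\tau=nT$ and keep $\tau$ fixed as $n\to\infty$. In [5], this is the scaling that keeps the smoothing parameter of the spline fixed.

**Definition 2.3 ($P$-optimality).** A *P-functional* is any map $P$ from the set of all functions $\mathbb R\to\mathbb R$ to $\mathbb R\cup\{+\infty\}$. A function $f$ is *$P$-optimal for $D$* if $P(f)<\infty$ and
$$P(\tilde f)\le P(f)\quad\Longrightarrow\quad L_D(f)\le L_D(\tilde f).$$

Every minimizer of $L_D+\lambda P$ with finite value is $P$-optimal, for every $\lambda>0$. So is every minimizer of $L_D$ under a constraint $P\le r<\infty$.

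**Definition 2.4 (description).** We say that $P$ *describes $\mathcal{RN}_D^T$ with accuracy $\delta$* if some $f$ that is $P$-optimal for $D$ satisfies
$$\|f-\mathcal{RN}_D^T\|_D\le\delta\|y\| .$$
Let $M_n(\delta,\tau,N)$ be the smallest size of a family of P-functionals such that, for every $D\in\mathcal D_N$, some member describes $\mathcal{RN}_D^{\tau/n}$ with accuracy $\delta$.

The family may depend on $\delta,\tau,N,n$ and the realized first layer. The member, the regularization strength and the minimizer may all be chosen after seeing the data and the trained network.

## 3. Main Theorems

**Definition 3.1 (the constant $\delta^*$).** For $c>0$ and $u\ge0$ let
$$\Gamma_c(u)=e^{-u}-\frac1{1+cu}.$$
Let $c^*$ be the unique $c$ with $\max_u\Gamma_c(u)=-\min_u\Gamma_c(u)$, and let $\delta^*$ be this common value.

Lemma A.8 shows that $c^*$ is well defined. Numerically, $c^*\approx1.881$ and $\delta^*\approx0.1019$, with extrema at $u\approx0.327$ and $u\approx3.34$. The proofs do not use these numerical values.

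### 3.1. Early Stopping → Spline Regularization ($\delta\ge\delta^*$)

**Theorem 3.2 (one functional attains $\delta^*$).** Let $\tilde\lambda=1/(2c^*T)$. For every width, first layer and data set,
$$\|\mathcal{RN}_D^{*,\tilde\lambda}-\mathcal{RN}_D^T\|_D\le\delta^*\|y\| .$$
In particular, $M_n(\delta,\tau,N)=1$ for all $\delta\ge\delta^*$.

*Proof.* See Appendix A.2.

**Remark 3.3.** The adapted spline of [5] minimizes $L_D+\lambda P_\pm^g$, where
$$P_\pm^g(f)=2g(0)\min_{f=f_++f_-}\int_{\operatorname{supp}g}\frac{(f_+'')^2+(f_-'')^2}{g}.$$
Here $f_\pm''$ are supported in $\operatorname{supp}g$, the functions $f_+,f_+'$ vanish at $-\infty$, and $f_-,f_-'$ vanish at $+\infty$. Under Assumptions 1–3 of [5], the ridge solution with $\tilde\lambda=2ng(0)\lambda$ converges to this spline in probability in $W^{1,\infty}([-1,1])$. In that setting, Theorem 3.2 passes in the limit to the adapted spline with $\lambda=1/(4c^*g(0)\tau)$.

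For other calibrations the same proof gives the following bounds.

| $\tilde\lambda$ | $1/T$ | $1/(2T)$, as in [2] | $1/(2(e-1)T)$, as in [5] | $1/(2c^*T)$ |
|---|---|---|---|---|
| relative error | 0.365 | 0.204 | 0.113 | 0.102 |

### 3.2. Early Stopping ↛ Any P-Functional ($\delta<\delta^*$)

Put $\Delta=\min\{N,(\tau N)^{1/4}\}$. For evenly spread inputs, this is the usual order of the effective degrees of freedom of the smoothing spline.

**Theorem 3.4 (no functional improves on $\delta^*$).** Let $0<\delta<\delta^*$. There are $c_1,\Delta_0>0$, depending only on $\delta$ and the law of $(b,v)$, with the following property. For all $\tau$ and $N$ with $\Delta\ge\Delta_0$, there is a finitely supported probability measure $Q$ on $\mathcal D_N$ such that, almost surely, for all sufficiently large $n$,
$$\sup_P\;Q\big(D:\ P\text{ describes }\mathcal{RN}_D^{\tau/n}\text{ with accuracy }\delta\big)\le e^{-c_1\Delta}.\tag{1}$$
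The supremum is over all P-functionals.

*Proof.* See Appendix A.1.

**Remark 3.5 (the hard data).** The measure $Q$ is explicit and does not depend on $P$. All its data sets have the same size, and their labels are noiseless values of smooth functions. The inputs lie on a common equidistant grid. Each grid point occurs $m_1$ or $m_2$ times, where one can take $m_2/m_1\approx10$.

Repeated inputs allow us to assume nothing about the optimal functions. Under any fixed Lipschitz bound, the inputs can be made distinct.

**Proposition 3.6 (distinct inputs).** Fix $\delta,\tau,N$ as in Theorem 3.4, and let $B<\infty$. Admit in Definition 2.4 only those $P$-optimal functions that are $B$-Lipschitz on $[-1,1]$. Then there is $\zeta>0$ such that (1) remains true when the inputs of the data sets in the support of $Q$ are moved arbitrarily by at most $\zeta$.

*Proof.* See Appendix A.3.

### 3.3. The Number of Functionals Needed

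**Theorem 3.7 (all or nothing).** Let $0<\delta<\delta^*$. There are $c_1,C_1,\Delta_0>0$, depending only on $\delta$ and the law of $(b,v)$, such that the following holds whenever $\Delta_0^4\le\tau N\le N^4$. Almost surely, for all sufficiently large $n$,
$$c_1(\tau N)^{1/4}\le\log M_n(\delta,\tau,N)\le C_1(\tau N)^{1/4}.$$

*Proof.* See Appendix A.3.

The upper bound is attained by a lookup table. Each of its functionals is finite only on the multiples of one function, so choosing the functional amounts to writing down an approximation of the trained network.

## 4. Conclusion and Extensions

Theorems 3.2 and 3.4 give
$$\inf_P\ \sup_{D\in\mathcal D_N,\;y\ne0}\ \inf_{f\ P\text{-optimal for }D}\frac{\|f-\mathcal{RN}_D^{\tau/n}\|_D}{\|y\|}\;\longrightarrow\;\delta^*$$
as first $n\to\infty$ and then $\Delta\to\infty$. Thus the functional of [5] is a minimax optimal description of early stopping. The error bound $0.113$ for the calibration in [5] can be lowered to $\delta^*$, and no change of functional or tuning rule lowers it further.

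### 4.1. Extensions and Limitations

i. The proof uses only two points $u_1<u_2$ with rational ratio and some $c$ such that $\Gamma_c(u_1)>\delta$ and $\Gamma_c(u_2)<-\delta$. Taking $(u_1,u_2,c)=(1,2,2.17)$ gives (1) for $\delta=0.05$, with multiplicities that differ only by a factor of two.

ii. Theorems 3.2 and 3.4 hold in every input dimension, provided that the bias and one input weight satisfy Assumption 1. For the lower bound, place the data on the corresponding coordinate axis.

iii. The lower bound concerns data sets with varying local input density. It does not exclude better descriptions for one known design (see Section 1.2).

iv. Our constant $c_1$ is very small. We have not determined its best dependence on $\delta^*-\delta$, nor the width from which (1) holds.

## Appendix A. Proofs

### A.1. Proof of Theorem 3.4

We first define the objects involved. We then prove the theorem in steps, and afterwards the lemmata used in these steps.

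**Definition A.1 (infinite width).** Let $\mathcal F$ be the space of square integrable functions of $(b,v)$. For a data set $D$, define $S:\mathcal F\to\mathbb R^{|D|}$ by
$$(S\psi)_i=\mathbb E[\psi\,(b+vx_i)_+],\qquad\text{so that}\qquad S^*y=\sum_iy_i(b+vx_i)_+ .$$
The matrix $K=SS^*$ has entries $k(x_i,x_j)$, where $k(x,x')=\mathbb E[(b+vx)_+(b+vx')_+]$. Put $A=2\tau K$ and $\hat y_D=(I-e^{-A})y$.

By the definition of $g$, for every non-negative or $g$-integrable $F$,
$$\mathbb E[v^2F(\xi)]=\int 2gF.\tag{2}$$

**Definition A.2 (hard data sets).** Let $\varepsilon=(\delta^*-\delta)/4$ and $\ell=1/c^*$. The choices in a)–c) do not depend on $\tau$ or $N$.

a) *Two types.* By Lemma A.8, we can choose $0<u_1<u_2$ and positive integers $\bar m_1,\bar m_2$ with $u_2/u_1=\bar m_2/\bar m_1$ and
$$\delta_1:=\Gamma_{c^*}(u_1)\ge\delta+3\varepsilon,\qquad\delta_2:=-\Gamma_{c^*}(u_2)\ge\delta+3\varepsilon .$$
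Put $\sigma_1=-1$, $\sigma_2=1$ and $\rho_t=u_t+\ell$.

b) *States.* Fix an integer $\bar a\ge(28\rho_2/(u_1\varepsilon))^2$. Let $\Omega=\{1,2\}\times\{0,\dots,\bar a\}$. A state $(t,a)\in\Omega$ consists of a type and an amplitude. Define weights
$$\mu(t,0)=\bar a,\qquad\mu(t,a)=1/a\quad(a\ge1),$$
and let $\pi$ be the probability measure proportional to $\mu$.

c) *Profile.* Let $\eta=\varepsilon/(2(2+u_2)(1+3\sqrt{u_2}))$. Choose $R>0$ and $\varphi\in C_c^\infty((0,R))$ with $\|\varphi\|_2=1$ and $\|\varphi+\varphi''\|_2<\eta$. For a smooth bump $\beta$ on $(0,1)$ and large $R$, a multiple of $\beta(x/R)\sin x$ has these properties.

For an integer $q$, put $h=R/q$ and
$$\phi_i=\varphi(ih),\qquad\tilde\phi_i=-\frac{\phi_{i+1}-2\phi_i+\phi_{i-1}}{h^2}.$$
Regard $\phi$ and $\tilde\phi$ as vectors indexed by $1\le i\le q$. Let $\bar\varphi$ be the piecewise linear interpolant of $\varphi$ on $h\mathbb Z$. By convergence of Riemann sums, we can fix $q$ so large that $\operatorname{supp}\varphi\subset(h,R-h)$ and
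$$h|\phi|^2\ge\tfrac12,\qquad|\phi-\tilde\phi|\le\eta|\phi|,\qquad\|\bar\varphi+\varphi''\|_2\le\eta.\tag{3}$$
Put $\mathbf e=\phi/|\phi|$. Fix $x_0\in(0,\frac12]$ such that $g>0$ and $|g(0)/g-1|\le\eta$ on $[0,x_0]$.

d) *Data.* For a small constant $c_0$, let
$$d=\lfloor c_0\Delta\rfloor,\qquad\nu=\Big\lfloor\frac N{dq\bar m_2}\Big\rfloor,\qquad m_t=\nu\bar m_t .$$
Define $\theta>0$ by
$$4\tau g(0)m_t\theta^3/h=u_t,\tag{4}$$
which is the same condition for both types. For $\omega=((t_j,a_j))_{j\le d}\in\Omega^d$, the data set $D_\omega$ contains $m_{t_j}$ copies of the point
$$x_{j,i}=\theta\big((j-1)R+ih\big),\qquad y_{j,i}=\frac{\rho_{t_j}}{u_{t_j}}a_j\mathbf e_i,$$
for each block $1\le j\le d$ and each $1\le i\le q$.

If $c_0\le1/(q\bar m_2)$, then $\nu\ge1$ and $\nu\ge N/(2dq\bar m_2)$. By (4),
$$(d\theta)^3\le\frac{u_1R\bar m_2}{2g(0)\bar m_1}\cdot\frac{d^4}{\tau N}\le\frac{u_1R\bar m_2}{2g(0)\bar m_1}\,c_0^4 .$$
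We can therefore fix $c_0$, independently of $\tau$ and $N$, so that $dR\theta\le x_0$. Then all inputs lie in $[0,x_0]$. Since $dqm_2\le N$, we have $D_\omega\in\mathcal D_N$.

**Definition A.3 (block losses and the cycle).** To a function $f$ we associate the vectors $z_j=(f(x_{j,i}))_{i\le q}\in\mathbb R^q$, and we write $y_j=(y_{j,i})_{i\le q}$. The inner product
$$\langle z,z'\rangle_\omega=\sum_ju_{t_j}\langle z_j,z_j'\rangle$$
is $u_1/m_1$ times the Euclidean inner product over the sample $D_\omega$. Put
$$\Lambda_{t,a}(z)=\rho_t|z-a\mathbf e|^2-\ell|z|^2,\qquad\Lambda_\omega(z_1,\dots,z_d)=\sum_j\Lambda_{\omega_j}(z_j).$$
Expanding the squares gives
$$\frac{u_1}{m_1}L_{D_\omega}(f)=\Lambda_\omega(z)+\text{a constant depending only on }\omega.\tag{5}$$

Let $s\mapsto s^+$ be the cyclic permutation of $\Omega$ given by
$$(2,0)\to(2,1)\to\dots\to(2,\bar a)\to(1,\bar a)\to\dots\to(1,0)\to(2,0).$$
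Let $\chi(0)=2/\bar a$, $\chi(\bar a)=\bar a^{5/2}$, and $\chi(a)=a$ otherwise. With $r=z-a\mathbf e$, define
$$G_{t,a}(z)=-2\sigma_t\rho_ta\langle r,\mathbf e\rangle+\rho_2\big(\bar a^{-1/2}|r|^2+\chi(a)\big).$$

**Proof of Theorem 3.4.**

*Step 1 (typical states).* Call $\omega$ typical if
$$\sum_ja_j^2\ge\tfrac d2\,\mathbb E_\pi a^2\qquad\text{and}\qquad\sum_j\chi(a_j)\le2d\,\mathbb E_\pi\chi .$$
By Hoeffding's inequality, the atypical states have $\pi^d$-measure at most $2e^{-\kappa_0d}$, where $\kappa_0=\kappa_0(\delta)>0$.

We have $\sum_\Omega\mu\chi=2(1+\bar a+\bar a^{3/2})\le6\bar a^{3/2}$ and $\sum_\Omega\mu a^2\ge\bar a^2$. Also $\|y\|_\omega^2\ge u_1\sum_ja_j^2$. Hence every typical $\omega$ satisfies
$$\sum_j\chi(a_j)\le\frac{24}{u_1\sqrt{\bar a}}\|y\|_\omega^2,\qquad\|y\|_\omega^2\ge\tfrac12u_1d\,\mathbb E_\pi a^2.\tag{6}$$

*Step 2 (selection).* Fix $P$. Let $\mathcal A$ be the set of typical $\omega$ for which $P$ describes the network trained on $D_\omega$ with accuracy $\delta$. For each $\omega\in\mathcal A$, select a function $f_\omega$ as in Definition 2.4. Let $z(\omega)$ be its block vectors and put $p(\omega)=P(f_\omega)$. By Lemma A.4, from some width on that does not depend on $P$,
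$$\big\|(f_\omega(x_i))_i-\hat y_{D_\omega}\big\|\le(\delta+\varepsilon)\|y\|.\tag{7}$$
By $P$-optimality of $f_{\omega'}$ and (5),
$$p(\omega)\le p(\omega')\quad\Longrightarrow\quad\Lambda_{\omega'}(z(\omega))\ge\Lambda_{\omega'}(z(\omega'))-1.\tag{8}$$
The slack $1$ is needed only for Proposition 3.6. From here on, (7) and (8) are all that we use about the functions $f_\omega$.

*Step 3 (direction of the deviation).* Fix $\omega\in\mathcal A$ and put $r_j=z_j(\omega)-a_j\mathbf e$. On a block of type $t$,
$$(1-e^{-u_t})y_j-a_j\mathbf e=\Big(\frac\ell{\rho_t}-e^{-u_t}\Big)y_j=\sigma_t\delta_ty_j .$$
By (7) and Lemma A.5,
$$\big\|r-(\sigma_{t_j}\delta_{t_j}y_j)_j\big\|_\omega\le(\delta+2\varepsilon)\|y\|_\omega .$$
In particular, $\|r\|_\omega\le2\|y\|_\omega$. Take the inner product with $(\sigma_{t_j}y_j)_j$, and use Cauchy–Schwarz and $\delta_t\ge\delta+3\varepsilon$. We obtain
$$\sum_j\sigma_{t_j}\rho_{t_j}a_j\langle r_j,\mathbf e\rangle\ge\varepsilon\|y\|_\omega^2,\qquad\sum_j|r_j|^2\le\frac4{u_1}\|y\|_\omega^2.\tag{9}$$

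*Step 4 (drift).* By (6), (9) and the choice of $\bar a$,
$$\sum_jG_{\omega_j}(z_j(\omega))\le\Big(-2\varepsilon+\frac{28\rho_2}{u_1\sqrt{\bar a}}\Big)\|y\|_\omega^2\le-\gamma d,\qquad\gamma:=\tfrac12\varepsilon u_1\mathbb E_\pi a^2 .$$
Since $a_j\le\bar a$, (9) also gives $\sum_j(1+|z_j(\omega)|^2)\le Cd$ with $C=C(\delta)$.

*Step 5 (conclusion).* Step 4, (8) and Lemma A.6 are the hypotheses of Lemma A.7. Hence $\pi^d(\mathcal A)\le e^{-\kappa d}$ for large $d$, with $\kappa=\kappa(\delta)>0$.

Let $Q$ be the law of $D_\omega$ under $\pi^d$, conditioned on a most likely number of blocks of type 2. The conditioning event has probability at least $1/(d+1)$ and fixes the sample size. The left side of (1) is then at most
$$(d+1)\big(e^{-\kappa d}+2e^{-\kappa_0d}\big).$$
Since $d=\lfloor c_0\Delta\rfloor$, this proves (1) for suitable $c_1$ and $\Delta_0\ge1$. ∎

**Lemma A.4 (step 2).** Fix $\tau$ and $N$. Almost surely, as $n\to\infty$,
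$$\sup_{D\in\mathcal D_N,\;y\ne0}\frac{\big\|(\mathcal{RN}_D^{\tau/n}(x_i))_i-\hat y_D\big\|}{\|y\|}\to0 .$$

*Proof.* Let $X_{ik}=(b_k+v_kx_i)_+$. The residual $y-Xw^t$ solves a linear differential equation with matrix $-2XX^\top$, so
$$Xw^T=(I-e^{-2TXX^\top})y.\tag{10}$$
The entries of $XX^\top/n$ are the values of
$$k_n(x,x')=\frac1n\sum_{k\le n}(b_k+v_kx)_+(b_k+v_kx')_+ .$$
Almost surely, $k_n\to k$ at all rational points. On $[-1,1]^2$, the function $k_n$ is Lipschitz in each variable with constant $\frac1n\sum_k(|b_k|+|v_k|)^2$, which is almost surely bounded. So the convergence is uniform.

For positive semidefinite matrices, Duhamel's formula gives $\|e^{-A}-e^{-A'}\|\le\|A-A'\|$. The supremum in the lemma is therefore at most $2\tau N\sup|k_n-k|$. ∎

**Lemma A.5 (step 3).** Write the label vector of $D_\omega$ as $y=y^1+y^2$, where $y^t$ is supported on the blocks of type $t$. Then
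$$\|e^{-A}y-e^{-u_1}y^1-e^{-u_2}y^2\|\le\varepsilon\|y\| .$$

*Proof.* Fix $t$, and put $u=u_t$ and $\beta_j=\rho_ta_j/(u|\phi|)$. All sums over $j$ in this proof run over the blocks of type $t$. For $F$ supported in $[0,R]$, write
$$[F](x)=\sum_j\beta_jF\big(x/\theta-(j-1)R\big).$$
Then $y^t$ is the vector of values of $[\varphi]$ on the sample. Let $\tilde y$ be obtained from $y^t$ by replacing $\phi$ with $\tilde\phi$. By (3),
$$\|y^t-\tilde y\|\le\eta\|y^t\|,\qquad\|y^t\|^2\ge\frac{m_t}{2h}\sum_j\beta_j^2.\tag{11}$$

Define $\psi=|v|\,[\varphi]''(\xi)/(2g(\xi))$ if $\xi\in[0,x_0]$, and $\psi=0$ otherwise. We have
$$(b+vx)_+=\tfrac12|v||x-\xi|+\tfrac12(b+vx).$$
The last term is orthogonal to $\psi$ by symmetry. Hence (2) gives
$$\mathbb E[\psi\,(b+vx)_+]=\tfrac12\int[\varphi]''(s)|x-s|\,ds=[\varphi](x).$$
Thus $S\psi=y^t$.

The second difference of $x\mapsto(b+vx)_+$ with step $\theta h$ equals $|v|(\theta h-|x-\xi|)_+$. Summation by parts therefore gives
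$$S^*\tilde y=-\frac{m_t\theta}h\,|v|\,[\bar\varphi](\xi).$$
Using (4) and $[\varphi]''=\theta^{-2}[\varphi'']$, we find
$$\psi_0:=2\tau S^*\tilde y-u\psi=-\frac{u|v|}{2g(0)\theta^2}\Big([\bar\varphi]+\frac{g(0)}g[\varphi'']\Big)(\xi).$$

By (3), the choice of $x_0$ and $\|\varphi''\|_2\le2$, the function in parentheses has squared $L^2$-norm at most $9\eta^2\theta\sum_j\beta_j^2$. Also $g\le2g(0)$ on $[0,x_0]$. By (2), (4) and (11),
$$\mathbb E\psi_0^2\le\frac{9u^2\eta^2}{g(0)\theta^3}\sum_j\beta_j^2=36\tau u\eta^2\frac{m_t}h\sum_j\beta_j^2\le72\tau u\eta^2\|y^t\|^2 .$$

Now $(A-uI)y^t=A(y^t-\tilde y)+S\psi_0$. Moreover, $\|(I+A)^{-1}A\|\le1$ and
$$\|(I+A)^{-1}S\|^2\le\sup_{s\ge0}\frac s{(1+2\tau s)^2}=\frac1{8\tau}.$$
It follows that
$$\|(I+A)^{-1}(A-uI)y^t\|\le(1+3\sqrt u)\eta\|y^t\| .$$
For $s\ge0$ we have
$$|e^{-s}-e^{-u}|\le\min\{1,|s-u|\}\le(2+u)\frac{|s-u|}{1+s}.$$
The spectral theorem and the choice of $\eta$ give $\|e^{-A}y^t-e^{-u}y^t\|\le\frac\varepsilon2\|y^t\|$. Summing over $t$ finishes the proof. ∎

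**Lemma A.6 (one move along the cycle).** There is $C=C(\delta)$ such that, for all $s\in\Omega$ and $z\in\mathbb R^q$,
$$|\Lambda_s(z)|\le C(1+|z|^2),\qquad-C\le G_s(z)\le C(1+|z|^2),$$
$$\Lambda_{s^+}(z)-\Lambda_s(z)\le\mu(s)G_s(z).$$

*Proof.* The first line holds because these functions are quadratic, with coefficients bounded in terms of $\delta$, and $G_s$ has a positive leading coefficient. For the second line, let $s=(t,a)$, $r=z-a\mathbf e$ and $E=(\Lambda_{s^+}(z)-\Lambda_s(z))/\mu(s)$.

- If $a\ge1$ and $s\ne(2,\bar a)$, then $s^+=(t,a+\sigma_t)$ and $E=\rho_ta-2\sigma_t\rho_ta\langle r,\mathbf e\rangle$.
- If $s=(2,0)$, then $E=\rho_2(1-2\langle r,\mathbf e\rangle)/\bar a\le\rho_2(2+|r|^2)/\bar a$.
- If $s=(1,0)$, then $E=(\rho_2-\rho_1)|r|^2/\bar a$.
- If $s=(2,\bar a)$, then $E\le0$. Here $G_s(z)\ge0$, since $2\bar a|r|\le\bar a^{-1/2}|r|^2+\bar a^{5/2}$.

In each case $E\le G_s(z)$. ∎

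**Lemma A.7 (step 5).** Let $\mu$ be positive weights on a finite set $\Omega$, let $\pi$ be their normalization, and let $C\ge1$ and $\gamma>0$. There are $\kappa>0$ and $d_0$, depending only on $\mu,C,\gamma$, such that the following holds for $d\ge d_0$.

Let $s\mapsto s^+$ be a permutation of $\Omega$, and let $\Lambda_s,G_s$ satisfy the inequalities of Lemma A.6. Suppose that $\mathcal A\subset\Omega^d$ and maps $z:\mathcal A\to(\mathbb R^q)^d$ and $p:\mathcal A\to\mathbb R$ satisfy (8) and, for every $\omega\in\mathcal A$,
$$\sum_j(1+|z_j(\omega)|^2)\le Cd,\qquad\sum_jG_{\omega_j}(z_j(\omega))\le-\gamma d .$$
Then $\pi^d(\mathcal A)\le e^{-\kappa d}$.

*Proof.* McDiarmid's inequality [7] states the following. If a function of $d$ independent variables changes by at most $1$ when one variable is changed, then each one-sided deviation of at least $t$ from its mean has probability at most $e^{-2t^2/d}$. Apply both tails, with $t=\beta d/2$, to the Hamming distance from a set $\mathcal B\subset\Omega^d$. This gives
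$$\pi^d(\mathcal B)>e^{-\beta^2d/2}\quad\Longrightarrow\quad\pi^d\big(\operatorname{dist}(\cdot,\mathcal B)>\beta d\big)\le e^{-\beta^2d/2}.\tag{12}$$

Let $\mu_0=\min_s\mu(s)$ and $C'=2+4C^2+2\mu_0C^2$. Fix an integer $H\ge4C'/(\mu_0\gamma)$. Put $\alpha_0=\min\{1,\gamma/(2C)\}$, and choose successively $\alpha_1,\dots,\alpha_H>0$ with
$$\alpha_i\le\frac{\alpha_{i-1}}2,\qquad\alpha_i\log\frac{e|\Omega|}{\alpha_i}\le\frac{\alpha_{i-1}^2}{64}.$$

*1. Isolating the spikes.* For $\omega\in\mathcal A$, call $1+|z_j(\omega)|^2$ the energy of block $j$. Let $\Sigma_i$ be the sum of the $\lfloor\alpha_id\rfloor$ largest energies. As $\Sigma_0\le Cd$, we can choose $i=i(\omega)\in\{1,\dots,H\}$ with $\Sigma_{i-1}-\Sigma_i\le Cd/H$. Let $J=J(\omega)$ be a set of $\lfloor\alpha_id\rfloor$ blocks of largest energy. Then:

(a) every block outside $J$ has energy at most $C/\alpha_i$;

(b) every set $I$ of at most $\alpha_{i-1}d/2$ blocks outside $J$ has total energy at most $Cd/H$.

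For (b), note that $|I\cup J|\le\lfloor\alpha_{i-1}d\rfloor$, so the energy of $I\cup J$ is at most $\Sigma_{i-1}$.

Partition $\mathcal A$ into classes according to
$$i(\omega),\qquad J(\omega),\qquad(\omega_j)_{j\in J(\omega)},\qquad\big\lfloor H\Lambda_\omega(z(\omega))/d\big\rfloor .$$
Since $|\Lambda_\omega(z(\omega))|\le C^2d$, the number of classes with a given $i$ is at most
$$(2C^2H+2)\Big(\frac{e|\Omega|}{\alpha_i}\Big)^{\alpha_id}\le(2C^2H+2)\,e^{\alpha_{i-1}^2d/64}.$$
We claim that each such class has measure at most $2e^{-\alpha_{i-1}^2d/32}$. Summing over all classes then proves the lemma with $\kappa=\alpha_H^2/64$.

*2. A random move.* Suppose that a class $\mathcal B$, with data $i$ and $J$, violates the claim. Take a median of $p$ under $\pi^d(\cdot\mid\mathcal B)$. Let $\mathcal B_-$ and $\mathcal B_+$ be the subsets of $\mathcal B$ where $p$ is at most, respectively at least, this median. Both have measure greater than $e^{-\alpha_{i-1}^2d/32}$.

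Let $U\sim\pi^d$. Independently for each $j$, put $V_j=U_j^+$ with probability $\mu_0/\mu(U_j)$, and $V_j=U_j$ otherwise. Every state loses and gains the same mass, so $V\sim\pi^d$. Let $\omega$ be a nearest point to $U$ in $\mathcal B_-$ and $\omega'$ a nearest point to $V$ in $\mathcal B_+$, with ties broken by a fixed rule. By (12), with probability at least $1-2e^{-\alpha_{i-1}^2d/32}$,
$$\operatorname{dist}(U,\omega)\le\frac{\alpha_{i-1}d}4,\qquad\operatorname{dist}(V,\omega')\le\frac{\alpha_{i-1}d}4.\tag{13}$$

The vector $z=z(\omega)$ is a function of $U$. Given $U$, the terms of
$$W=\sum_{j\notin J}\big(\Lambda_{V_j}(z_j)-\Lambda_{U_j}(z_j)\big)$$
are therefore independent. By (a), their absolute values are at most $2C^2/\alpha_i$. Their conditional means are at most $\mu_0G_{U_j}(z_j)$. By Chebyshev's inequality, with probability at least $1-4C^4H^2/(\alpha_i^2d)$,
$$W\le\mu_0\sum_{j\notin J}G_{U_j}(z_j)+\frac dH.\tag{14}$$
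For large $d$, some outcome satisfies both (13) and (14). Fix such an outcome.

*3. The contradiction.* Let $I$ be the set of $j\notin J$ with $U_j\ne\omega_j$ or $V_j\ne\omega_j'$. By (13) and (b), its energy is at most $Cd/H$. The states $\omega$ and $\omega'$ agree on $J$, so
$$\Lambda_{\omega'}(z)-\Lambda_\omega(z)\le W+\frac{4C^2d}H .$$
Since $G_s\ge-C$ and $C|J|\le\gamma d/2$,
$$\sum_{j\notin J}G_{U_j}(z_j)\le\sum_{j\notin J}G_{\omega_j}(z_j)+\frac{2C^2d}H\le-\frac{\gamma d}2+\frac{2C^2d}H .$$
Finally, $\Lambda_\omega(z(\omega))\le\Lambda_{\omega'}(z(\omega'))+d/H$, because $\omega$ and $\omega'$ lie in the same class. Together with (14), these bounds yield
$$\Lambda_{\omega'}(z(\omega))-\Lambda_{\omega'}(z(\omega'))\le-\frac{\mu_0\gamma d}2+\frac{C'd}H\le-\frac{\mu_0\gamma d}4<-1$$
for large $d$. Since $p(\omega)\le p(\omega')$, this contradicts (8). ∎

### A.2. Proof of Theorem 3.2

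**Lemma A.8.** The number $c^*$ exists, is unique and exceeds $1$. The function $\Gamma_{c^*}$ changes sign exactly once on $(0,\infty)$, from positive to negative.

*Proof.* The function $\Gamma_c$ vanishes at $0$ and at infinity, and it has the sign of $1+cu-e^u$. It is therefore non-positive for $c\le1$ and has the stated sign pattern for $c>1$.

For $u>0$ we have $0<\partial_c\Gamma_c(u)\le1/(4c)$. Hence $\max\Gamma_c$ is continuous in $c$, zero for $c\le1$, and strictly increasing for $c\ge1$. Likewise, $-\min\Gamma_c$ is continuous, positive and strictly decreasing. It tends to zero as $c\to\infty$, because $-\Gamma_c(u)\le\min\{u,1/(cu)\}\le c^{-1/2}$. The two functions of $c$ thus cross exactly once, at some $c^*>1$. ∎

**Proof of Theorem 3.2.** For $\tilde\lambda=1/(2cT)$, the fitted values of the ridge solution are $y-(I+2cTXX^\top)^{-1}y$. Subtracting (10) leaves $\Gamma_c(2TXX^\top)y$. Its norm is at most $\sup_u|\Gamma_c(u)|\,\|y\|$, which equals $\delta^*\|y\|$ for $c=c^*$.

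The ridge solution minimizes $L_D+\tilde\lambda P_n$ for the data-independent functional
$$P_n(f)=\min\{\|w\|^2:\mathcal{RN}_w=f\},\qquad\min\emptyset=\infty .$$
It is therefore $P_n$-optimal. ∎

### A.3. Proofs of Proposition 3.6 and Theorem 3.7

**Proof of Proposition 3.6.** Let $\zeta\le\frac12$, so that the moved data sets $D_\omega'$ belong to $\mathcal D_N$. Define $\mathcal A$, $f_\omega$ and $p$ as in step 2, but for $D_\omega'$.

The values of $f_\omega$ on $D_\omega'$ have norm at most $2\|y\|$. By the Lipschitz bound, the functions $f_\omega$ are uniformly bounded on $[-1,1]$. Moving the inputs back to the grid therefore changes the values of $f_\omega$, and all losses $L_{D'_{\omega'}}(f_\omega)$, by $O(\zeta)$. It also changes $\hat y$ by $O(\zeta)$, since $k$ is Lipschitz. The implied constants do not depend on $P$, $n$ or the displacements.

There are finitely many typical $\omega$, and each has $y\ne0$. Hence, for small $\zeta$ and large $n$, Lemma A.4 and $P$-optimality give (7) and (8) for the original data sets $D_\omega$. Steps 3–5 apply unchanged. ∎

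**Proof of Theorem 3.7.** Here $\Delta=(\tau N)^{1/4}$. If $M$ functionals suffice for all data sets, then (1) and the union bound give $1\le Me^{-c_1\Delta}$. This is the lower bound.

For the upper bound, let $\mathcal H$ be the set of functions $f(x)=\mathbb E[\psi\,(b+vx)_+]$ with $\mathbb E\psi^2\le1$. They are uniformly bounded and uniformly Lipschitz on $[-1,1]$. For $F\in C_c^\infty((-1,1))$, (2) gives
$$\Big|\int fF''\Big|=\big|\mathbb E[\psi|v|F(\xi)]\big|\le\Big(\int2gF^2\Big)^{1/2}.$$
So $\mathcal H$ is bounded in $W^{2,2}(-1,1)$. By [3], a bounded subset of this space has, for each $0<\eta'\le1$, an $\eta'$-net in the supremum norm with at most $\exp(C/\sqrt{\eta'})$ elements.

Take $\varepsilon'=\delta^2/16$ and $\eta'=\varepsilon'/\sqrt{2\tau N}$. To each element $f_0$ of the net, assign the functional
$$P_{f_0}(f)=\min\{t\ge0:f=tf_0\}.$$
This defines at most $\exp(C_1(\tau N)^{1/4})$ functionals.

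Let $D\in\mathcal D_N$. If $y=0$, the zero function is an exact description. Otherwise we may scale so that $\|y\|=1$. Put $\Phi(s)=(1-e^{-2\tau s})/s$, with $\Phi(0)=2\tau$, and $\psi=S^*\Phi(K)y$. Then $S\psi=\hat y_D$, and $\mathbb E\psi^2\le2\tau$ because $s\Phi(s)^2\le2\tau$. Hence there is an $f_0$ in the net such that the vector $z$ of sample values of $\sqrt{2\tau}f_0$ satisfies $\|z-\hat y_D\|\le\varepsilon'$.

Let $t\in[0,1]$ minimize $\|y-tz\|$. Then $t\sqrt{2\tau}f_0$ minimizes $L_D$ on $\{P_{f_0}\le\sqrt{2\tau}\}$, so it is $P_{f_0}$-optimal. Since $\|\hat y_D-y/2\|\le\frac12$,
$$\langle y-z,z\rangle=\tfrac14-\|z-y/2\|^2\ge-2\varepsilon' .$$
If $t<1$, minimality gives $\langle y-tz,z\rangle\le0$, and hence $(1-t)\|z\|^2\le2\varepsilon'$. In all cases,
$$\|tz-\hat y_D\|\le\varepsilon'+\sqrt{2\varepsilon'}\le\delta/2 .$$
By Lemma A.4, for large $n$ the network is within $\delta/2$ of $\hat y_D$ on the sample, uniformly in $D$. This proves the upper bound. ∎
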